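# Variance estimation with backward sampling: the exact range of time horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janati El Idrissi, Le Corff and Petetin estimate the asymptotic variance of the bootstrap particle filter from the probability that two backward trajectories never meet. They prove consistency at a fixed horizon $t$ as the number $N$ of particles grows. We determine how fast $t$ may grow with $N$ when the transition densities and potentials are bounded above and below and the target variance stays away from zero. Let $\Sigma_t$ be the relative asymptotic variance of the likelihood estimate. The PaRIS version of their estimator, with a fixed number $M\ge2$ of backward draws, is consistent if and only if $\Sigma_t=o(N)$ and $t=o(N^3)$. Provided the transitions stay away from independent sampling, the version with exact backward weights is consistent if and only if $\Sigma_t=o(N)$ and $t=o(N^4)$. At the critical scales, the ratio of the estimate to its target has an explicit, possibly degenerate, lognormal limit. Beyond them it tends to zero. The failure is carried by one computable factor, and dividing the exact version by this factor gives an $\mathbf L_2$ error of order $N^{-1/2}$ uniformly in $t$.

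## 1. Introduction

A particle filter approximates a sequence of distributions by repeatedly weighting, resampling and moving $N$ points. Its error obeys a central limit theorem whose variance is rarely computable. Error bars therefore require an estimate of this variance, preferably from the same run.

Chan and Lai [4] and Lee and Whiteley [11] obtained such estimates from the genealogy of the particles. Cérou, Héas and Rousset [3] recently extended them to general second-order Feynman–Kac averages, using a martingale argument at a fixed horizon. Genealogies coalesce on the time scale $N$, up to a logarithm [8, 10], and the Chan–Lai estimator then vanishes. One remedy is to trace ancestors over a fixed or adaptive lag [13, 12]. Janati El Idrissi, Le Corff and Petetin [9] proposed another, which replaces ancestral lines by backward trajectories. Their estimator uses either the exact backward weights or, following the PaRIS algorithm [14], $M$ backward draws per particle. In their experiments it outlasts the genealogical estimator but slowly acquires a bias. They leave the dependence on $t$ open [9, Remark 4.5].

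We find the exact range of horizons to which the consistency of their predictor and filter estimators extends. We assume two-sided bounds on the transition densities and potentials, and a target variance bounded away from zero. For exact weights we also assume that the transitions are uniformly far from rank one. The necessary and sufficient conditions are then as follows.

| Estimator | Condition for consistency |
|---|---|
| PaRIS, fixed $M\ge2$ | $N\gg\Sigma_t+t^{1/3}$ |
| Exact backward weights | $N\gg\Sigma_t+t^{1/4}$ |

The quantity $\Sigma_t$ is comparable to the sum of the variances of the potentials. In a homogeneous model with a nonconstant potential, both estimators therefore fail at $t\asymp N$. When $\Sigma_t$ stays bounded, they outlive the genealogy by two and three powers of $N$, respectively. No model in the class does better, even with constant potentials. In particular, no fixed number of backward draws matches the exact weights in that regime.

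The closest earlier long-horizon result that we know is the lognormal limit of Bérard, Del Moral and Doucet [1] for the likelihood estimate when $t\asymp N$. We borrow their idea of expanding a logarithm in local errors tilted by the future potentials. We also use the fact that two backward draws suffice for stability, discovered in [14] and developed in [5]. The new task is to identify the local errors of the non-meeting probability. Their variances can be as small as $N^{-3}$ and $N^{-4}$, far below the $O(N^{-1})$ mean square bounds of [9, 11, 3].

Section 3 presents the model and the estimators. Section 4 states the results and Section 5 applies them. All proofs are in the appendix.

## 2. Notations

We write $[N]=\{1,\dots,N\}$, $\mu(\psi)=\int\psi\,d\mu$ and $\operatorname{osc}\psi=\sup\psi-\inf\psi$. The supremum norm is $|\psi|_\infty$. We set $(\psi\otimes\psi')(x,y)=\psi(x)\psi'(y)$ and $(\psi\oplus\psi')(x,y)=\psi(x)+\psi'(y)$. Functions on $[N]$ and $[N]^2$ are identified with vectors and matrices, and $I$ is the identity matrix.

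Given a probability $\mu$, a function of two variables is *degenerate* if it is $\mu$-centred in each variable. Every $\Psi\in\mathbf L_2(\mu^{\otimes2})$ has an orthogonal *Hoeffding decomposition*
$$\Psi=\Psi_0+\Psi_1\oplus\Psi_2+\Psi_{12},$$
where $\Psi_0$ is constant, $\Psi_1$ and $\Psi_2$ are centred, and $\Psi_{12}$ is degenerate.

## 3. Sequential Monte Carlo

### 3.1. Definitions

Let $(\mathsf X,\mathcal X,\nu)$ be a probability space. The model consists of an initial law $\mathsf M_0=m_0\nu$, Markov kernels $\mathsf M_s(x,dy)=m_s(x,y)\nu(dy)$ and potentials $g_s$.

**(A1)** There is $c\ge1$ such that all the functions $m_s$ and $g_s$, $s\ge0$, take values in $[1/c,c]$.

**(A2)** There is $\varsigma>0$ such that, for every $s\ge1$, the operator $\mathsf M_s$ on $\mathbf L_2(\nu)$ is at distance at least $\varsigma$, in operator norm, from all operators of rank one.

Assumption (A1) is the usual strong mixing condition. It adds a lower bound on the potentials, and bounds on $m_0$, to the assumptions under which [9] obtains a rate. For a homogeneous kernel, (A2) only excludes the case where $m(x,y)$ is almost everywhere independent of $x$.

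Set $\mathbf Q_s=g_{s-1}\mathsf M_s$, $\gamma_s=\mathsf M_0\mathbf Q_1\cdots\mathbf Q_s$ and $\eta_s=\gamma_s/\gamma_s(1)$. Fix a horizon $t$. To treat the predictor and the filter together, let $q=1$ for the former and $q=g_t$ for the latter. For $s\le t$, define
$$H_s=\frac{\mathbf Q_{s+1}\cdots\mathbf Q_tq}{\eta_s(\mathbf Q_{s+1}\cdots\mathbf Q_tq)},\qquad \pi_s=H_s\eta_s,\qquad S_s\psi=\frac{\mathsf M_s(H_s\psi)}{\mathsf M_sH_s}\quad(s\ge1).$$
The target distribution is $\pi_t$. The $\pi_s$ are the smoothing marginals and the $S_s$ are the forward kernels of the smoothing law. Its backward kernels $B_s$ and densities $b_s$ are given by
$$\pi_{s-1}(dx)S_s(x,dy)=\pi_s(dy)B_s(y,dx)=b_s(x,y)\,\pi_{s-1}(dx)\pi_s(dy),$$
where
$$b_s(x,y)=\frac{m_s(x,y)}{\mathsf M_sH_s(x)\,\frac{d\eta_s}{d\nu}(y)}.\tag{3.1}$$

### 3.2. Particle filter

The particles $\xi_0^{1:N}$ are i.i.d. with law $\mathsf M_0$. Let $\eta^N_s$ be the empirical measure of $\xi_s^{1:N}$. Given the past, the particles $\xi_s^{1:N}$ are i.i.d. with law $\eta^N_{s-1}\mathbf Q_s/\eta^N_{s-1}(g_{s-1})$. This is the bootstrap filter with multinomial resampling.

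Define probability weights $w_s(k)\propto H_s(\xi^k_s)$ and write $w_s(\psi)=\sum_kw_s(k)\psi(\xi_s^k)$. The terminal weights $w_t(k)\propto q(\xi_t^k)$ are computable, and $w_t(h)$ is the usual estimate of $\pi_t(h)$. Its asymptotic variance [6, Chapter 9] is $V_t(h)=\Gamma_t(h,h)$, where
$$\Gamma_s(\psi,\psi')=\pi_s\big(H_s(\psi-\pi_s\psi)(\psi'-\pi_s\psi')\big)+\Gamma_{s-1}(S_s\psi,S_s\psi').\tag{3.2}$$
The last term is absent for $s=0$. The relative asymptotic variance of the particle estimate of the likelihood $\gamma_t(q)$ is
$$\Sigma_t=\sum_{s=0}^t\epsilon_s^2,\qquad \epsilon_s^2=\eta_s\big((H_s-1)^2\big).$$

### 3.3. Variance estimation with backward sampling

The backward weights are the probabilities $\beta_s(y,i)\propto g_{s-1}(\xi^i_{s-1})m_s(\xi^i_{s-1},y)$, $i\in[N]$. Fix $M\in\{2,3,\dots\}\cup\{\infty\}$, where $M=\infty$ denotes the exact version. For finite $M$, draw all the indices $J_s^{k,m}\sim\beta_s(\xi_s^k,\cdot)$, $k\le N$, $m\le M$, conditionally independently.

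Starting from $T_0(k,l)=\mathbf 1_{k\ne l}$, the recursions of [9, Sections 4.2 and 4.4] are
$$T_s(k,l)=\mathbf 1_{k\ne l}\times\begin{cases}\sum_{i,j}\beta_s(\xi_s^k,i)\beta_s(\xi_s^l,j)T_{s-1}(i,j),&M=\infty,\\[2pt] M^{-1}\sum_{m=1}^MT_{s-1}(J_s^{k,m},J_s^{l,m}),&M<\infty.\end{cases}$$
With either recursion, the predictor and filter estimators of [9, Section 4.3] read
$$V_t^N(h)=-N\Big(\frac N{N-1}\Big)^{t+1}\sum_{k,l}w_t(k)w_t(l)T_t(k,l)\{h(\xi_t^k)-w_t(h)\}\{h(\xi_t^l)-w_t(h)\}.$$
We do not study the term by term estimator or the smoothing estimator of [9].

## 4. Long-time behaviour of the estimators

### 4.1. A factorisation

The main object is the rescaled probability that two backward trajectories never meet,
$$R_t^N=\Big(\frac N{N-1}\Big)^{t+1}\sum_{k,l}w_t(k)w_t(l)T_t(k,l).$$

**Theorem 4.1.** *Assume (A1). There are $C$ and $N_0$, depending only on $(c,M)$, with the following property. For all $N\ge N_0$ and $t\ge0$, there is an event $\mathcal E$ on which $R^N_t>0$ and such that, for every bounded $h$,*
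$$\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\frac{V_t^N(h)}{R_t^N}-V_t(h)\Big)^2\Big]\le\frac{C|h|_\infty^4}{N}.$$
*If $M=\infty$, then $\mathbb P(\mathcal E)=1$. Otherwise $\mathbb P(\mathcal E)\ge1-C(t+1)N^{-6}$.*

The proof is in Section A.2. The ratio $V_t^N(h)/R_t^N$ needs no tuning and has the same order of cost as $V_t^N(h)$.

### 4.2. Expansion of the non-meeting probability

Set $K_0=0$ and, for $0\le n<s\le t$,
$$K_s(y,y')=\Gamma_{s-1}\big(b_s(\cdot,y),b_s(\cdot,y')\big),\qquad K_{n,s}(y,x)=\int B_s\cdots B_{n+1}(y,dz)K_n(z,x),$$
$$\kappa_s=2\pi_s^{\otimes2}(K_s^2)+4\sum_{n<s}(\pi_s\otimes\pi_n)(K_{n,s}^2).$$
Define $\alpha=\Sigma_t/N$ and
$$(d,v)=\begin{cases}\Big(4,\ \dfrac1{N^4}\displaystyle\sum_{s=1}^t\kappa_s\Big),&M=\infty,\\[10pt]\Big(3,\ \dfrac{2(M+1)}{(M-1)^2}\dfrac t{N^3}\Big),&M<\infty,\end{cases}\qquad\quad\Omega=1+\alpha+\frac t{N^d}.$$
Let $\mathcal F_s$ be generated by the particles and backward draws up to time $s$, with $\mathcal F_{-1}$ trivial.

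**Theorem 4.2.** *In the setting of Theorem 4.1, there are martingale differences $Y_0,\dots,Y_t$ and a positive variable $R'\ge R_t^N$, equal to $R_t^N$ on $\mathcal E$, such that each of*
$$\mathbb E\Big|\log R'+\alpha+\frac v2-\sum_sY_s\Big|,\qquad \mathbb E\Big|\sum_s\mathbb E[Y_s^2\mid\mathcal F_{s-1}]-v\Big|,\qquad\sum_s\mathbb EY_s^4$$
*is at most $CN^{-1/4}\Omega$.*

The proof is in Section A.3. There is no restriction on $t$. The next proposition gives the orders of $\alpha$ and $v$.

**Proposition 4.3.** *Assume (A1). Up to factors depending only on $c$,*
$$\Sigma_t\asymp\operatorname{Var}_\nu(q)+\sum_{s<t}\operatorname{Var}_\nu(g_s).$$
*Moreover $\kappa_s\le C$, and under (A2), $\kappa_s\ge\varsigma^4/C$ for $1\le s\le t$.*

### 4.3. The range of consistency

In the main theorem, the horizon, the model and the test function may all depend on $N$.

**Theorem 4.4.** *Fix $M$. Assume (A1) with a fixed $c$ and, if $M=\infty$, (A2) with a fixed $\varsigma$. Suppose that $|h|_\infty$ is bounded and $V_t(h)$ is bounded away from zero. As $N\to\infty$, the following hold.*

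*(i) If $\alpha\to\alpha_\infty<\infty$ and $v\to v_\infty<\infty$, then, with $Z$ standard normal,*
$$\frac{V_t^N(h)}{V_t(h)}\Longrightarrow\exp\Big(-\alpha_\infty-\frac{v_\infty}2+\sqrt{v_\infty}\,Z\Big).$$

*(ii) If $\Sigma_t/N+t/N^d\to\infty$, then $V_t^N(h)\to0$ in probability.*

*(iii) $V_t^N(h)-V_t(h)\to0$ in probability if and only if $\Sigma_t/N+t/N^d\to0$.*

Proposition 4.3 and Theorem 4.4 are proved in Section A.4.

**Remark 4.5.** For finite $M$, the parameter $v$ does not depend on the model, and the barrier $N^3$ is present even for independent states. For $M=\infty$, a condition such as (A2) is needed: if $m_s=g_s=1$, the recursion gives $R_t^N=1$ for all $t$.

## 5. Application to homogeneous and weakly informative models

In this section $h$ is fixed, bounded and not $\nu$-almost everywhere constant. By (3.2), $V_t(h)\ge\operatorname{Var}_\nu(h)/C$ under (A1). Proposition 4.3 and Theorem 4.4 then give the following.

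**Corollary 5.1.** *Assume (A1) and, if $M=\infty$, (A2), with fixed constants.*

*(i) If $g_s=g$ for a fixed $g$ with $\operatorname{Var}_\nu(g)>0$, then $V^N_t(h)$ is consistent if and only if $t=o(N)$. When $t=O(N)$,*
$$V_t^N(h)-e^{-\Sigma_t/N}V_t(h)\to0\quad\text{in probability}.$$

*(ii) If $\sum_{s\le t}\operatorname{Var}_\nu(g_s)=o(N)$, then $V^N_t(h)$ is consistent if and only if $t=o(N^4)$ when $M=\infty$, and if and only if $t=o(N^3)$ when $M<\infty$.*

Part (i) agrees qualitatively with the growing bias reported in [9, Section 6], although the model used there does not satisfy (A1). Part (ii) covers potentials $g_s=\exp(\psi_s/\sqrt t)$ with uniformly bounded $\psi_s$. It therefore also covers fine tempering, where $g_s=\exp(\psi/t)$ with $\psi$ bounded.

**Example 5.2.** Let $\nu$ be uniform on $\{-1,1\}$, let $m_0=g_s=1$, and let $m_s(x,y)=1+\mu xy$ with $0<|\mu|<1$. Then $H_s=1$ and $b_s=m_s$. By (3.2),
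$$K_s(y,y')=k_syy',\qquad k_s=\mu^2+\dots+\mu^{2s},\qquad K_{n,s}(y,x)=\mu^{s-n}k_nyx.$$
Hence
$$\kappa_s\to\kappa=\frac{2\mu^4(1+\mu^2)}{(1-\mu^2)^3}.$$
The exact estimator is consistent throughout $t=o(N^4)$. At $t=\lfloor\tau N^4\rfloor$, its ratio to the true variance converges in law to $\exp(\sqrt{\kappa\tau}Z-\kappa\tau/2)$.

## Appendix A. Proofs

The moment bounds of Proposition A.1 are proved in Section A.5. The general tools are collected in Appendix B.

### A.1. Preliminaries

**Conventions.** Constants $C<\infty$ and $\rho\in(0,1)$ depend only on $c$, $M$ and the moment order, and may increase from line to line. We take $N$ large in terms of the same quantities. The time index is dropped when it is clear. Put
$$\bar\epsilon_s=\sum_{n\le s}\rho^{s-n}\epsilon_n,\qquad\text{so that}\qquad\sum_s\bar\epsilon_s^2\le C\Sigma_t.$$
After increasing $\rho$, a geometrically weighted sum of the $\bar\epsilon_n$, $n\le s$, is again $O(\bar\epsilon_s)$.

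**Marks and tilting.** The *mark* $\zeta_s^k$ consists of the position $\xi_s^k$ and its backward draws, if any. Given $\mathcal F_{s-1}$, the marks are i.i.d. with some law $P_s$. Define
$$a_s=\frac{H_s}{P_s(H_s)},\qquad\tilde P_s=a_sP_s,\qquad a^k=a_s(\xi_s^k),\qquad\bar a=\frac1N\sum_ka^k.$$
Then $w_s(k)=a^k/(N\bar a)$. We use the same symbols for $P_s,\tilde P_s$ and their position marginals.

By (A1), $H_s(x)/H_s(x')\le c^4$. Hence $H_s$, $a_s$, $b_s$, $Nw_s$ and $N\beta_s$ all lie in $[1/C,C]$, as do the $\nu$-densities of $\eta_s,\pi_s,P_s,\tilde P_s$. It follows that $S_s$ and $B_s$ contract oscillations by a factor $\rho$. Therefore
$$|\Gamma_s(\psi,\psi')|\le C\operatorname{osc}\psi\operatorname{osc}\psi',\qquad|K_s|\le C,\qquad|K_{n,s}|\le C\rho^{s-n},\tag{A.1}$$
where the last bound uses that $K_n$ is $\pi_n$-degenerate. Also $P_s((a_s-1)^2)\le C\epsilon_s^2$.

Since $H_{s-1}\propto g_{s-1}\mathsf M_sH_s$, we have the following tilted form of [9, Lemma 4.1]:
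$$\tilde P_s(dy)\,\beta_s(y,i)=w_{s-1}(i)\,S_s(\xi^i_{s-1},dy).\tag{A.2}$$
In particular, each backward draw has law $w_{s-1}$ under $\tilde P_s$. With $\lambda_s(y)=w_{s-1}(b_s(\cdot,y))$ and $\lambda_0=1$, we obtain
$$\tilde P_s=\lambda_s\pi_s,\qquad P_s=\frac{\lambda_s\eta_s}{\eta_s(\lambda_s)},\qquad\beta_s(y,i)=\frac{w_{s-1}(i)b_s(\xi^i_{s-1},y)}{\lambda_s(y)}.\tag{A.3}$$

**Norms.** We denote by $\|\varphi\|_p$ the $\mathbf L_p$ norm in which each time-$s$ index is integrated against $w_s$, and each time-$s$ mark or position against $\tilde P_s$. This norm is random. Set
$$[\![\varphi]\!]_p=(\mathbb E\|\varphi\|_p^p)^{1/p},$$
which is the usual $\mathbf L_p$ norm when $\varphi$ is a real random variable. The subscript $p=2$ is omitted. We write $O_p(x)$ for a quantity with $[\![\cdot]\!]_p\le Cx$.

Theorem B.3 gives the first two of the following bounds. The third follows from (A.3) and Minkowski's inequality.
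$$\begin{gathered}w_s(\psi)-\pi_s(\psi)=O_p(|\psi|_\infty N^{-1/2}),\qquad\lambda_s(y)-1=O_p(N^{-1/2}),\\ (P_s-\eta_s)(\psi)=O_p(\nu(|\psi|)N^{-1/2}).\end{gathered}\tag{A.4}$$

**Lifting and sampling.** For a vector $r$ and a matrix $E$ at time $s-1$, define functions of marks by
$$\Lambda_sr(\zeta)=\frac1M\sum_mr(J^m),\qquad\Lambda_sE(\zeta,\zeta')=\frac1M\sum_mE(J^m,J'^m).$$
For $M=\infty$ these are $\beta_sr$ and $\beta_s^{\otimes2}E$. Conversely, for functions of one or two marks, put
$$\hat\varphi(k)=\varphi(\zeta_s^k),\qquad\hat\Psi(k,l)=\mathbf 1_{k\ne l}\Psi(\zeta_s^k,\zeta_s^l).$$
Thus $T_s=\widehat{\Lambda_sT_{s-1}}$.

**A normalised recursion.** Set $u_0=1$, $u_s=\Lambda_sU_{s-1}$ and $\theta_s=w_s^{\otimes2}(\hat u_s)$. Call step $s$ *good* if $|\theta_s-1|\le N^{-1/4}$, and *bad* otherwise. Let $U_s=\hat u_s/\theta_s$ at a good step, and let $U_s$ be the all-ones matrix at a bad step.

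Each $U_s$ is symmetric and nonnegative, with $w_s^{\otimes2}(U_s)=1$. Its entries are therefore at most $C_0N^2$ for some constant $C_0\ge1$. Put $\theta'_s=\theta_s$ at good steps and $\theta_s'=C_0N^2$ at bad steps. Let $\mathcal E$ be the event that steps $0,\dots,t$ are all good. By induction, $T_s\le\theta_0'\cdots\theta_s'U_s$ entrywise, with equality on $\mathcal E$. Hence
$$R':=\prod_{s=0}^t\frac{N\theta_s'}{N-1}\ge R_t^N,\qquad\text{with equality on }\mathcal E.\tag{A.5}$$

Write the Hoeffding decompositions under $w_s$ and $\tilde P_s$ as
$$U_s=1+r_s\oplus r_s+G_s,\qquad u_s=1+e_s,\qquad e_s=f_s\oplus f_s+F_s.$$
By (A.2), $f_s=\Lambda_sr_{s-1}$ and $F_s=\Lambda_sG_{s-1}$, while $f_0=F_0=0$.

Let $\mathsf C$ denote centring under $w_s$. Let $\vartheta_s=1/\theta_s$ at good steps and $\vartheta_s=0$ at bad steps. Put $D(k,l)=\mathbf 1_{k=l}(1+2\hat f(k))$. Since $\hat u=1+\hat f\oplus\hat f+\hat F-D$, we have
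$$G=\vartheta\,\mathsf C^{\otimes2}(\hat F-D),\qquad r=\vartheta\,\mathsf C(\hat f+\hat Fw-Dw).\tag{A.6}$$
Here $\hat Fw$ and $Dw$ are matrix–vector products. From $Nw(k)-1=(a^k-\bar a)/\bar a$ we get
$$[\![\mathsf CDw]\!]\le C(\epsilon_s+[\![f_s]\!])/N.\tag{A.7}$$

Finally, let $\bar f_s$ be the average of $f_s$ over the backward draws given the position. Let $\bar F_s$ be the same average of $F_s$ in its first argument. For $M=\infty$, $\bar f_s=f_s$ and $\bar F_s=F_s$.

**Proposition A.1.** *The following hold for $s\le t$ and $p\ge2$.*

*(i) If $M=\infty$, every step is good and $|e_s|_\infty+|f_s|_\infty+|F_s|_\infty+|\vartheta_s-1|\le C/N$.*

*(ii) For every $M$, the quantities $e_s,F_s,G_s$ are $O_p(N^{-1/p})$, and $f_s,r_s,\theta_s-1,\vartheta_s-1$ are $O_p(N^{-1/2-1/p})$. Each step is bad with probability at most $CN^{-6}$.*

*(iii) For every $M$, $\bar F_s=O_2(N^{-1})$ and $\bar f_s=O_2(N^{-3/2}+\bar\epsilon_s/N)$.*

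### A.2. Proof of Theorem 4.1

Define
$$\Gamma_s^N(\psi,\psi')=-N\sum_{k,l}w_s(k)w_s(l)G_s(k,l)\psi(\xi^k_s)\psi'(\xi^l_s).$$
On $\mathcal E$ we have $V_t^N(h)=R_t^N\Gamma_t^N(h,h)$. Proposition A.1 gives the bounds on $\mathbb P(\mathcal E)$. It therefore suffices to show that
$$\Delta_s:=\sup_{\psi,\psi'}[\![\Gamma_s^N(\psi,\psi')-\Gamma_s(\psi,\psi')]\!]\le CN^{-1/2},\tag{A.8}$$
where the supremum is over deterministic functions of oscillation at most one. Both forms are unchanged by adding constants to their arguments, so we take $0\le\psi,\psi'\le1$. By (A.6),
$$\Gamma^N_s(\psi,\psi')=\vartheta N\,w^{\otimes2}\big((D-\hat F)\cdot(\mathsf C\hat\psi\otimes\mathsf C\hat\psi')\big).$$

We have $Nw(k)=H_s(\xi_s^k)/\eta_s^N(H_s)$ and $f=O_2(1/N)$. By Theorem B.3, the contribution of $D$, without the factor $\vartheta$, is thus the first term of (3.2) plus $O_2(N^{-1/2})$.

For the contribution of $\hat F$, consider $\Psi=F\cdot(\psi\otimes\psi')$. The functions $\psi,\psi'$ depend only on positions and $F$ is symmetric. Hence $|\Psi_0|$, $\|\Psi_1\|$ and $\|\Psi_2\|$ are at most $\|\bar F\|$, while $\|\Psi_{12}\|\le\|F\|$. Lemma B.1 and Proposition A.1 give
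$$w^{\otimes2}(\hat\Psi)=\Psi_0+O_2(N^{-3/2}).$$
The same holds when $\psi$ or $\psi'$ is replaced by $1$, and then $\Psi_0=0$. Centring the test functions therefore changes only the error term. By (A.2), $-N\Psi_0=\Gamma^N_{s-1}(S_s\psi,S_s\psi')$.

Using $\vartheta\le1+2N^{-1/4}$, $\vartheta-1=O_2(1/N)$ and (A.1), we obtain
$$\Delta_s\le(1+2N^{-1/4})\rho^2\Delta_{s-1}+CN^{-1/2},\qquad\Delta_{-1}=0.$$
This proves (A.8). ∎

### A.3. Proof of Theorem 4.2

Put $\omega_s=\bar\epsilon_s^2/N+N^{-d}$. Then
$$\sum_s\omega_s\le C\Omega,\qquad\bar\epsilon_sN^{-(d+1)/2}\le\omega_s.\tag{A.9}$$
Write $A\simeq A'$ when $\mathbb E|A-A'|\le CN^{-1/4}\Omega$.

We repeatedly replace a sum of adapted variables $A_s$ by the sum of their conditional means. By orthogonality, this costs at most $(\sum_s\mathbb EA_s^2)^{1/2}$ in $\mathbf L_1$.

#### Step 1. Expansion of the logarithm

At time $s$, define
$$X=\bar a-1,\qquad\chi=N\sum_kw(k)^2-1,\qquad Y=\frac1{N(N-1)}\sum_{k\ne l}a^ka^le(\zeta^k,\zeta^l).$$
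The $Y_s$ are martingale differences because $\tilde P^{\otimes2}(e)=0$. From $\hat u=1-I+\hat e$ we get the exact identity
$$\frac{N\theta}{N-1}=1-\frac\chi{N-1}+\frac Y{(1+X)^2}.\tag{A.10}$$

We have $0\le\chi\le C$ and $\mathbb E\chi\le C\epsilon_s^2$. Moreover $\mathbb EX^2\le C\epsilon_s^2/N$ and $\mathbb EX^4\le C\epsilon_s^2/N^2$. Lemma B.1 gives
$$[\![Y]\!]_p\le C\big([\![f]\!]_pN^{-1/2}+[\![F]\!]_pN^{-1}\big).$$
Apply Proposition A.1(ii) for finite $M$, and parts (i) and (iii) for $M=\infty$. The variable $W=|X|+|Y|+\chi/N$ then satisfies
$$\mathbb EW^2\le C\omega_s,\qquad\mathbb EW^4\le C\omega_s/N,\qquad\mathbb EW^3\le C\omega_sN^{-1/2},\tag{A.11}$$
the last bound by Cauchy–Schwarz. This proves the assertion on $\sum_s\mathbb EY_s^4$.

At a good step, Taylor's formula applied to (A.10) gives
$$\log\frac{N\theta'}{N-1}=Y-\frac\chi N-2XY-\frac{Y^2}2+O\Big(W^3+\frac{W\chi}N+\frac\chi{N^2}\Big).$$
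The remainder is $O_1(\omega_sN^{-1/2})$. At a bad step the remainder is instead at most $C(\log N+W+W^2)$. Since a bad step has probability at most $CN^{-6}$, this contributes $O_1(\omega_s/N)$. Hence
$$\log R'\simeq\sum_s\Big(Y_s-\frac{\chi_s}N-2X_sY_s-\frac{Y_s^2}2\Big).\tag{A.12}$$

#### Step 2. Conditional means

Let $\chi^\circ=N^{-1}\sum_k(a^k-1)^2$. Then $\chi=(\chi^\circ-X^2)/\bar a^2$, and Lemma B.1(i) gives $\chi=\chi^\circ+O_1(\epsilon_s^2N^{-1/2})$. Applying (A.4) to $H_s-1$ and $(H_s-1)^2$ yields
$$\mathbb E[\chi^\circ\mid\mathcal F_{s-1}]=\frac{\operatorname{Var}_{P_s}(H_s)}{P_s(H_s)^2}=\epsilon_s^2+O_1(\epsilon_s^2N^{-1/2}).$$
Since $\mathbb E(\chi^\circ)^2\le C\epsilon_s^2$, it follows that $\sum_s\chi_s/N\simeq\alpha$.

By (A.11), the sums of $Y_s^2$ and $X_sY_s$ may be replaced by the sums of their conditional means. Under $P$, the first Hoeffding projection of the kernel $(a\otimes a)e$ is $af$. Thus
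$$\mathbb E[XY\mid\mathcal F_{s-1}]=\frac2N\tilde P\big((a-1)\bar f\big),$$
$$\mathbb E[Y^2\mid\mathcal F_{s-1}]=\frac{4(N-2)}{N(N-1)}\tilde P(af^2)+\frac2{N(N-1)}\tilde P^{\otimes2}\big((a\otimes a)e^2\big).$$
In the second formula, replacing the explicit factors $a$ by $1$ has an $\mathbf L_1$ cost of at most
$$C\epsilon_s\big([\![f]\!]_4^2/N+[\![e]\!]_4^2/N^2\big)\le C\epsilon_sN^{-(d+2)/2}\le C\omega_sN^{-1/2}.$$
Also $\|e\|^2=2\|f\|^2+\|F\|^2$. Define
$$\mathsf f=\frac1N\sum_s\|f_s\|^2,\qquad\mathsf F=\frac1{N^2}\sum_s\|F_s\|^2,\qquad\mathsf x=\frac1N\sum_s\tilde P_s\big((a_s-1)\bar f_s\big).$$
We have shown that
$$\sum_sY_s^2\simeq\sum_s\mathbb E[Y_s^2\mid\mathcal F_{s-1}]\simeq4\mathsf f+2\mathsf F,\qquad\sum_sX_sY_s\simeq2\mathsf x.$$
In view of (A.12), it remains to prove
$$4\mathsf f+2\mathsf F\simeq v,\qquad\mathsf x\simeq0.\tag{A.13}$$

#### Step 3. Proof of (A.13) for finite $M$

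By Proposition A.1(iii), the term of index $s$ in $\mathsf x$ is $O_1(\epsilon_sN^{-5/2}+\bar\epsilon_s^2N^{-2})$. So $\mathsf x\simeq0$ by (A.9).

We have $\beta_sr_{s-1}=\bar f_s$ and $\|\beta_s^{\otimes2}G_{s-1}\|\le\|\bar F_s\|$. The identities (B.1) and Proposition A.1 then give
$$M\mathsf F\simeq N^{-2}\sum_s\|G_s\|^2,\qquad M\mathsf f\simeq N^{-1}\sum_s\|r_s\|^2.\tag{A.14}$$

*The sum of the $\|G_s\|^2$.* The matrix $\hat F-D$ is $O_4(N^{-1/4})$, and its vector of row means is $O_2(1/N)$. Also $\vartheta-1=O_4(N^{-3/4})$ and $D-I=O_2(N^{-3/2})$. By (A.6), $G=\hat F-I+O_2(1/N)$. Since $\hat F$ and $I$ have disjoint supports, Lemma B.1(i) gives
$$\|G\|^2=\bar a^2\|\hat F\|^2+\frac{1+\chi}N+O_1(N^{-3/2}).$$
The variable
$$\bar a^2\|\hat F\|^2=N^{-2}\sum_{k\ne l}a^ka^lF(\zeta^k,\zeta^l)^2$$
has conditional mean $(1-1/N)\|F\|^2$. Its second moment is at most $C[\![F]\!]_4^4\le C/N$. Summing in (A.14), we obtain
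$$M\mathsf F\simeq\mathsf F+t/N^3.\tag{A.15}$$

*The sum of the $\|r_s\|^2$.* Put $z=\hat f+\bar a\hat Fw$, that is,
$$z(k)=f(\zeta^k)+\frac1N\sum_{l\ne k}a^lF(\zeta^k,\zeta^l).$$
By Lemma B.1, both $z$ and $\hat Fw$ are $O_2(1/N)$ and $O_4(N^{-3/4})$, and $w(z)=O_2(N^{-3/2})$. By (A.6), $r=\vartheta\mathsf C(z-X\hat Fw-Dw)$. Hölder's inequality and (A.7) give $r=z+O_2(N^{-5/4}+\epsilon_s/N)$, and then
$$\|r\|^2=\bar a\|z\|^2+O_1(N^{-9/4}+\epsilon_sN^{-2}).$$
The variable $\bar a\|z\|^2=N^{-1}\sum_ka^kz(k)^2$ has second moment at most $CN^{-3}$. Since $F$ is degenerate, its conditional mean is
$$\|f\|^2+\frac{N-1}{N^2}\tilde P^{\otimes2}\big((1\otimes a)F^2\big)=\|f\|^2+\frac{\|F\|^2}N+O_1(N^{-3}+\epsilon_sN^{-3/2}).$$
With (A.9) and (A.14), this gives
$$M\mathsf f\simeq\mathsf f+\mathsf F.\tag{A.16}$$

Solving (A.15) and (A.16),
$$4\mathsf f+2\mathsf F\simeq\Big(\frac4{(M-1)^2}+\frac2{M-1}\Big)\frac t{N^3}=v.$$

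#### Step 4. Linearisation for $M=\infty$

Marks are now positions. By (A.3),
$$-NF_s(y,y')=\frac{\Gamma^N_{s-1}(b_s(\cdot,y),b_s(\cdot,y'))}{\lambda_s(y)\lambda_s(y')}.$$
Hence (A.4) and (A.8) give, uniformly in $(y,y')$,
$$NF_s(y,y')=-K_s(y,y')+O_2(N^{-1/2}).\tag{A.17}$$
Since $|NF_s|\le C$, it follows that
$$\mathsf F\simeq N^{-4}\sum_s\pi_s^{\otimes2}(K_s^2).\tag{A.18}$$

Unlike $F_s$, the function $f_s$ is random at leading order. We approximate it by a linear process. Define
$$\Phi_s(x)=-\frac1{N^2}\sum_la^l\big\{K_s(x,\xi_s^l)-\tilde P_s(K_s(x,\cdot))\big\}.$$
Then $\pi_s(\Phi_s)=0$ and $\mathbb E[\Phi_s(x)\mid\mathcal F_{s-1}]=0$. Put
$$\Phi_{n,s}=B_s\cdots B_{n+1}\Phi_n,\qquad f_s^*=\sum_{n<s}\Phi_{n,s}.$$
The function $\Phi_{n,s}$ is given by the formula for $\Phi_n$ with $K_{n,s}$ in place of $K_n$. Therefore, with $\Phi_{s,s}=\Phi_s$,
$$|\Phi_{n,s}|_\infty\le C\rho^{s-n}/N,\qquad\Phi_{n,s}(y)=O_p(\rho^{s-n}N^{-3/2}).\tag{A.19}$$

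We claim that
$$f_s-f_s^*=O_2(\delta_s),\qquad\text{where }\delta_s=N^{-7/4}+\bar\epsilon_s/N.\tag{A.20}$$

We use the following observation. Suppose a quantity is bounded by $C/N$ and is $O_2(N^{-3/2}+\bar\epsilon_s/N)$. It is then $O_4(N^{-5/4}+\bar\epsilon_s^{1/2}/N)$. Multiplying it by $1+O_4(N^{-1/2})$ therefore changes it by $O_2(\delta_s)$. This applies to $f_s$, to $\Phi_s$, and to their $\pi_s$-integrals against bounded functions.

For a deterministic $\psi$ with $|\psi|_\infty\le C$, let
$$\Xi(\psi)=\sum_kw(k)\psi(\xi^k_s)(\hat f+\hat Fw)(k).$$
By Lemma B.1 and the observation, the contribution of $\hat f$ is
$$\tilde P(\psi f)+O_2(\delta_s)=\pi_s(\psi f)+O_2(\delta_s).$$

For the other contribution, set $F_\psi(x')=\tilde P(\psi F(\cdot,x'))$, which is $\tilde P$-centred. The kernel $\psi(x)F(x,x')-F_\psi(x')$ is degenerate and bounded by $C/N$. The contribution of $\hat Fw$ is thus $(w-\tilde P)(F_\psi)+O_2(N^{-2})$. By (A.17),
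$$F_\psi(x')=-N^{-1}\pi_s(\psi K_s(\cdot,x'))+O_2(N^{-3/2}),$$
and the error is $\mathcal F_{s-1}$-measurable. Lemma B.1(ii) now gives $(w-\tilde P)(F_\psi)=\pi_s(\psi\Phi_s)/\bar a+O_2(N^{-2})$. Altogether,
$$\Xi(\psi)=\pi_s\big(\psi(f_s+\Phi_s)\big)+O_2(\delta_s).$$

For $s<t$, take $\psi=b_{s+1}(\cdot,y)$. By (A.3), (A.6) and (A.7), uniformly in $y$,
$$\begin{aligned}f_{s+1}(y)&=\vartheta_s\Big(\frac{\Xi(\psi)}{\lambda_{s+1}(y)}-\Xi(1)\Big)+O_2(\delta_s)\\&=(B_{s+1}-\pi_s)(f_s+\Phi_s)(y)+O_2(\delta_s).\end{aligned}$$
The sequence $f^*$ satisfies the same recursion without the error. The operator $B_{s+1}-\pi_s$ has norm at most $\rho$ from $\mathbf L_2(\pi_s)$ to $\mathbf L_2(\pi_{s+1})$, by the minorisation argument in Lemma B.2. Iterating, and using that $\tilde P_s$ and $\pi_s$ are comparable, proves (A.20).

#### Step 5. Proof of (A.13) for $M=\infty$

By (A.4), (A.9), (A.19) and (A.20),
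$$\mathsf f\simeq\frac1N\sum_s\pi_s\big((f_s^*)^2\big)=\frac1N\sum_{i,j\ge1}\sum_{s\ge i\vee j}\pi_s(\Phi_{s-i,s}\Phi_{s-j,s}).$$
Fix $i\le j$. The summand is $\mathcal F_{s-i}$-measurable and bounded by $C\rho^{i+j}N^{-2}$. Its conditional mean given $\mathcal F_{s-i-1}$ vanishes if $i<j$. If $i=j$, then with $n=s-i$ this mean equals
$$N^{-3}\int\pi_s(dy)\,\tilde P_n\Big(a_n\big\{K_{n,s}(y,\cdot)-\tilde P_n(K_{n,s}(y,\cdot))\big\}^2\Big).$$
Since $\pi_n(K_{n,s}(y,\cdot))=0$, this is
$$N^{-3}\Big\{(\pi_s\otimes\pi_n)(K_{n,s}^2)+O_1\big(\rho^{2i}(\epsilon_n+N^{-1/2})\big)\Big\}.$$
Replace the summands by their conditional means for each pair $(i,j)$. The total cost is at most $C\sqrt t\,N^{-3}\le C\Omega/N$. Hence
$$\mathsf f\simeq N^{-4}\sum_s\sum_{n<s}(\pi_s\otimes\pi_n)(K_{n,s}^2).$$
Together with (A.18), this gives $4\mathsf f+2\mathsf F\simeq v$.

In $\mathsf x$, replacing $f_s$ by $f_s^*$ costs at most $C\epsilon_s\delta_s/N\le CN^{-1/4}\omega_s$ per term. By (A.4), $P_s(H_s)-1=O_2(\epsilon_sN^{-1/2})$. Replacing $a_s$ by $H_s$, and then $\tilde P_s$ by $\pi_s$, therefore costs at most $C\epsilon_sN^{-3}$ per term. Thus
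$$\mathsf x\simeq\frac1N\sum_{i\ge1}\sum_{s\ge i}\pi_s\big((H_s-1)\Phi_{s-i,s}\big).$$
For each $i$, the inner sum consists of martingale differences and has $\mathbf L_2$ norm at most $C\rho^i\Sigma_t^{1/2}N^{-3/2}$. So $\mathsf x\simeq0$, which completes the proof. ∎

### A.4. Proofs of Proposition 4.3 and Theorem 4.4

*Proof of Proposition 4.3.* Write $\operatorname{sd}$ for the standard deviation under $\nu$. By (A1), $\epsilon_s\asymp\operatorname{sd}(H_s)$ and $\operatorname{osc}(\mathsf M_s\psi)\le C\operatorname{sd}(\psi)$. For functions with values in $[1/C,C]$, we also have $\operatorname{sd}(\psi)\asymp\operatorname{sd}(\log\psi)$.

The relation $g_s\propto H_s/\mathsf M_{s+1}H_{s+1}$ gives $\operatorname{sd}(g_s)\le C(\epsilon_s+\epsilon_{s+1})$ for $s<t$. Moreover $\operatorname{sd}(q)\asymp\epsilon_t$. This proves the lower bound on $\Sigma_t$.

For the upper bound, write $g_t$ for $q$. Let $S_j^{(n)}$ be the forward kernels for horizon $n$ and terminal function $1$, so that $S_n^{(n)}=\mathsf M_n$. Telescoping, as in [1, Section 3], gives
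$$H_s\propto g_s\prod_{n=s+1}^tS^{(n)}_{s+1}\cdots S^{(n)}_ng_n.$$
The factor of index $n$ lies in $[1/c,c]$ and has oscillation at most $C\rho^{n-s}\operatorname{sd}(g_n)$. Taking logarithms yields $\epsilon_s\le C\sum_{n\ge s}\rho^{n-s}\operatorname{sd}(g_n)$. Squaring and summing gives the upper bound.

The bound $\kappa_s\le C$ follows from (A.1). For bounded $\pi_s$-centred $\psi$, (3.2) gives
$$\pi_s^{\otimes2}\big(K_s\cdot(\psi\otimes\psi)\big)=\Gamma_{s-1}(S_s\psi,S_s\psi)\ge C^{-1}\pi_{s-1}\big((S_s\psi)^2\big).$$
Thus $\kappa_s\ge\sigma^4/C$, where $\sigma$ is the norm of the operator with kernel $b_s-1$ from $\mathbf L_2(\pi_s)$ to $\mathbf L_2(\pi_{s-1})$. By (3.1), multiplying this kernel by bounded functions of $x$ and of $y$ gives $m_s$ minus a kernel of rank one. So (A2) implies $\sigma\ge\varsigma/C$. ∎

*Proof of Theorem 4.4.* By Proposition 4.3, $v\asymp t/N^d$, so $\Omega\asymp1+\alpha+v$.

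(i) Here $\Omega$ is bounded and $\mathbb P(\mathcal E)\to1$. Theorems 4.2 and B.4 show that $\log R'$ converges in law to $-\alpha_\infty-v_\infty/2+\sqrt{v_\infty}Z$. Theorem 4.1 and Slutsky's lemma give the claim.

(ii) Theorem 4.2 gives $\mathbb E(\sum_sY_s)^2\le C\Omega$, and therefore
$$\frac{\log R'}{\alpha+v/2}\to-1\quad\text{in probability}.$$
Along the indices with $t\le N^5$, we have $\mathbb P(\mathcal E)\to1$ and Theorem 4.1 applies. Along the other indices, $v\ge N/C$, so $|V_t^N(h)|\le4N|h|^2_\infty R'\to0$ in probability.

(iii) Sufficiency is the case $\alpha_\infty=v_\infty=0$ of (i). If $\alpha+v\not\to0$, some subsequence falls under (ii), or under (i) with $(\alpha_\infty,v_\infty)\ne(0,0)$. In neither case does $V_t^N(h)/V_t(h)$ tend to $1$. ∎

### A.5. Supporting results: proof of Proposition A.1

(i) Let $o_s=\operatorname{osc}u_s$. Then $o_0=0$ and $|e_s|\le o_s$. Suppose that $o_s\le N^{-1/2}$. Then $|\theta_s-1|\le o_s+C/N$, so step $s$ is good.

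Restoring the diagonal of $\hat u_s$ changes $\beta_{s+1}^{\otimes2}\hat u_s$ by at most $C/N$. Since $\beta_{s+1}^{\otimes2}$ contracts oscillations,
$$o_{s+1}\le(1+2N^{-1/4})(\rho\,o_s+C/N).$$
For large $N$, induction gives $o_s\le C'/N\le N^{-1/2}$ for all $s$. The stated bounds follow.

(ii) From $\hat u=1-I+\hat e$ and Lemma B.1,
$$[\![\theta-1]\!]_p\le C\big(N^{-1}+[\![f]\!]_pN^{-1/2}+[\![F]\!]_pN^{-1}\big).\tag{A.21}$$
We have $\|f\|_p\le\|e\|_p$, $\|F\|_p\le3\|e\|_p$ and $\|I\|_p\le CN^{-1/p}$. Now
$$U-1=\vartheta\big(\hat e-I-(\theta-1)\big),\qquad e_s=\Lambda_s(U_{s-1}-1).$$
Lemmas B.1 and B.2 yield
$$[\![U_s-1]\!]_p\le(1+CN^{-1/4})\rho\,[\![U_{s-1}-1]\!]_p+CN^{-1/p},$$
where the first term is absent at $s=0$. This proves the bounds on $e$, $F$ and $G$.

Similarly, (A.6) and $\|\mathsf C\hat f\|_p\le\|\hat f\|_p+|w(\hat f)|$ give
$$[\![r_s]\!]_p\le(1+CN^{-1/4})\rho\,[\![r_{s-1}]\!]_p+C[\![F_s]\!]_pN^{-1/2}+C/N.$$
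This proves the bounds on $r$ and $f$, and then the bound on $\theta-1$ by (A.21).

By Markov's inequality, a step is bad with probability at most $C_pN^{-1-p/4}$ for every $p$. Taking $p=20$ gives $CN^{-6}$. Finally, $|\vartheta-1|\le2|\theta-1|+\mathbf 1_{\text{bad}}$ gives the bound on $\vartheta-1$.

(iii) For $s<t$, let $L=\beta_{s+1}\mathsf C$. Its entries $L(y,k)$ are bounded by $C/N$, and its operator norm is at most $\rho$ by Lemma B.2. The operator $L$, the weights $w_s$ and the position marginal of $\tilde P_{s+1}$ depend only on $\xi_s^{1:N}$. Given these positions and $\mathcal F_{s-1}$, the draws of different particles are independent.

By Jensen's inequality and (A.6),
$$\|\bar F_{s+1}\|\le\|(\beta_{s+1}\otimes I)G_s\|\le\vartheta\,\|(L\otimes I)(\hat F-D)\|.$$
Split $F=\bar F+(F-\bar F)$. There are three contributions.

- The term $\bar F$ contributes at most $(1+CN^{-1/4})\rho[\![\bar F_s]\!]$, by Lemma B.1(i).
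- For fixed $(y,l)$, the terms $L(y,k)(F-\bar F)(\zeta^k,\zeta^l)$, $k\ne l$, are independent and centred given $\mathcal F_{s-1}$, the positions and $\zeta^l$. They contribute at most $C[\![F]\!]N^{-1/2}\le C/N$.
- The entries of $(L\otimes I)D$ are $L(y,l)(1+2\hat f(l))$. They contribute at most $C/N$.

Iterating gives $[\![\bar F_s]\!]\le C/N$.

Next, $\bar f_{s+1}=\vartheta L(\hat f+\hat Fw-Dw)$. The same splitting bounds the contribution of $\hat f$ by
$$(1+CN^{-1/4})\rho[\![\bar f_s]\!]+CN^{-3/2}.$$
The contribution of $Dw$ is at most $C(\epsilon_s/N+N^{-2})$, by (A.7).

For $\hat Fw$, let $\Pi_1,\Pi_2$ average over the draws of the first and second mark. Put $F''=(\mathrm{Id}-\Pi_1)(\mathrm{Id}-\Pi_2)F$ and $F'=F-F''$. The kernel $F'$ is degenerate, and $\|F'\|\le2\|\bar F\|$ by symmetry. Lemma B.1(ii) gives $\hat F'w=O_2(N^{-3/2})$.

In the sum
$$\sum_{k\ne l}L(y,k)w(l)F''(\zeta^k,\zeta^l),$$
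terms with different unordered pairs $\{k,l\}$ are orthogonal given $\mathcal F_{s-1}$ and the positions. The sum is therefore $O_2([\![F]\!]/N)=O_2(N^{-3/2})$. Altogether,
$$[\![\bar f_{s+1}]\!]\le(1+CN^{-1/4})\rho[\![\bar f_s]\!]+C(N^{-3/2}+\epsilon_s/N),$$
and iterating completes the proof. ∎

## Appendix B. Technical results

**Lemma B.1.** *Let $\varphi$ and $\Psi$ be bounded $\mathcal F_{s-1}$-measurable functions of one and two marks, and let $p\ge2$.*

*(i) For all $k,l$,*
$$\mathbb E\big[|\bar a-1|\,|\Psi(\zeta^k,\zeta^l)|\big]\le CN^{-1/2}\,\mathbb E|\Psi(\zeta^k,\zeta^l)|.$$
*Consequently $[\![\hat\varphi]\!]_p\le(1+CN^{-1/2})[\![\varphi]\!]_p$, and likewise for $\Psi$.*

*(ii) We have $w(\hat\varphi)-\tilde P(\varphi)=O_p([\![\varphi]\!]_pN^{-1/2})$. If $\Psi$ is $\tilde P$-centred in its second variable, then $\hat\Psi w=O_p([\![\Psi]\!]_pN^{-1/2})$.*

*(iii) In terms of the Hoeffding decomposition under $\tilde P$,*
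$$[\![w^{\otimes2}(\hat\Psi)-\Psi_0]\!]_p\le C\,\frac{[\![\Psi_1]\!]_p+[\![\Psi_2]\!]_p}{\sqrt N}+C\,\frac{[\![\Psi_0]\!]_p+[\![\Psi_{12}]\!]_p}N.$$

*Proof.* Condition on $\mathcal F_{s-1}$. Removing the terms $k,l$ from $\bar a-1=N^{-1}\sum_j(a^j-1)$ changes it by at most $C/N$. What remains is independent of $(\zeta^k,\zeta^l)$ and has second moment at most $C/N$. Since $w(k)=a^k/(N\bar a)$ and $\bar a\in[1/C,C]$, this proves (i).

Burkholder's inequality [2] and Minkowski's inequality give, for martingale differences $A_k$,
$$\Big(\mathbb E\Big|\sum_kA_k\Big|^p\Big)^{2/p}\le C\sum_k\big(\mathbb E|A_k|^p\big)^{2/p}.$$
For (ii), apply this to $\sum_ka^k\{\varphi(\zeta^k)-\tilde P(\varphi)\}$, and to $\sum_{l\ne k}a^l\Psi(\zeta^k,\zeta^l)$ given $\zeta^k$.

Applying it twice, first over the larger index, shows that $\sum_{k\ne l}a^ka^l\Psi_{12}(\zeta^k,\zeta^l)=O_p(N[\![\Psi_{12}]\!]_p)$. Part (iii) then follows from
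$$w^{\otimes2}(\hat\Psi)=\Psi_0\Big(1-\sum_kw(k)^2\Big)+\sum_kw(k)(1-w(k))(\Psi_1+\Psi_2)(\zeta^k)+w^{\otimes2}(\hat\Psi_{12}).\qquad∎$$

**Lemma B.2.** *Let $p\ge2$, and let $r$ and $E$ be a vector and a matrix with $w_{s-1}(r)=w_{s-1}^{\otimes2}(E)=0$. Then*
$$\|\beta_sr\|_p\le\rho\|r\|_p,\qquad\|\Lambda_sr\|_p\le\rho\|r\|_p,\qquad\|\Lambda_sE\|_p\le\rho\|E\|_p.$$
*For finite $M$,*
$$\begin{aligned}M\|\Lambda_sr\|^2&=\|r\|^2+(M-1)\|\beta_sr\|^2,\\ M\|\Lambda_sE\|^2&=\|E\|^2+(M-1)\|\beta_s^{\otimes2}E\|^2.\end{aligned}\tag{B.1}$$

*Proof.* For some $\delta\in(0,1)$ depending only on $c$, we can write $\beta_s=\delta w_{s-1}+(1-\delta)\beta'$ with $\beta'$ a Markov kernel. By (A.2), $\tilde P_s\beta'=w_{s-1}$. Jensen's inequality gives $\|\beta_sr\|_p\le(1-\delta)\|r\|_p$. The same argument applies to $\beta_s^{\otimes2}$, which settles the case $M=\infty$.

For finite $M$, let $A_m=E(J^m,J'^m)$, with expectations taken under $\tilde P_s^{\otimes2}$. The function $\Lambda_sE$ is an average of variables distributed as $(A_1+A_2)/2$. By convexity and Clarkson's inequality,
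$$\|\Lambda_sE\|_p^p\le\|E\|_p^p-2^{-p}\,\mathbb E|A_1-A_2|^p.$$
The law of the four indices involved dominates $\delta^4w_{s-1}^{\otimes4}$. Under $w_{s-1}^{\otimes4}$, the variables $A_1,A_2$ are independent and centred. Jensen's inequality therefore gives $\mathbb E|A_1-A_2|^p\ge\delta^4\|E\|_p^p$. Vectors are treated in the same way.

The identities (B.1) follow by expanding the square, since the draws are i.i.d. given the positions. ∎

We also use two classical results.

**Theorem B.3** ([6, Theorem 7.4.4]). *Under (A1), for every $p\ge1$ there is $C$, depending only on $(c,p)$, such that for all $N$, $s$ and bounded $\psi$,*
$$\big(\mathbb E|\eta_s^N(\psi)-\eta_s(\psi)|^p\big)^{1/p}\le C|\psi|_\infty N^{-1/2}.$$

**Theorem B.4** ([7, Corollary 3.1 and the remarks following it]). *For each $N$, let $(Y_s)$ be a finite sequence of martingale differences. If $\sum_s\mathbb E[Y_s^2\mid\mathcal F_{s-1}]$ converges in probability to a constant $v_\infty$ and $\sum_s\mathbb EY_s^4\to0$, then $\sum_sY_s\Longrightarrow\mathcal N(0,v_\infty)$.*
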